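\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Tradable portfolios with a prescribed terminal distribution\\ in a constrained Black--Scholes market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a terminal wealth distribution that is feasible for the convex, optimal transport formulation of a constrained portfolio problem can be reached by trading. The market has constant coefficients. For one risky asset with positive excess return, bounded leverage and no short sales, we prove that every feasible distribution is reached exactly by a feedback portfolio that uses only the initial wealth and the observed prices. For several assets the same holds after a cash withdrawal at maturity, provided that the constraint set is compact, convex and contains the riskless portfolio, and that a portfolio of largest variance is mean--variance optimal for some positive risk aversion. Optimal portfolios therefore exist, without randomization, for all upper semicontinuous functionals of the terminal law in the first setting, and for all monotone ones in the second. For one asset that may be held long, both restrictions on the constraint set are necessary.
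\end{abstract}

\section{Introduction}

An investor who follows \citet{markowitz} describes what she wants by two moments. \citet{sgb} proposed to let her choose the entire distribution of her terminal wealth. In a complete market without constraints, \citet{dybvig} showed how to deliver it: one arranges the payoff as a decreasing function of the state price density and replicates it. This argument underlies the quantile approach to portfolio choice of \citet{hezhou}. \citet{bernardsturm} extend it to incomplete markets after relaxing the target in convex order.

Bounds on the portfolio weights break the argument, because the rearranged payoff need not be replicable. Concave expected utility can still be treated by the duality of \citet{ck}. For non-concave utility, \citet{dkqw} show that concavification fails under such bounds, and they characterize the value function as a viscosity solution. For a prescribed terminal distribution, \citet{glln} pose the problem with weights in a compact convex set. They observe that its feasible set is not convex. They then pass to a convex problem for the drift and variance of the wealth, in the spirit of the optimal transport theory of \citet{bb} and \citet{tantouzi}, and solve that problem by duality.

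A solution of the convex problem is not yet a portfolio, for two reasons. First, its drift and variance may be an average over several portfolios, as happens under the Markovian projection of \citet{gyongy}. The usual way to remove the average \citep{enj} needs the available pairs of drift and variance to form a convex set, whereas for one risky asset they form an arc of a parabola. Second, even a true feedback rule only gives a weak solution of the wealth equation. An investor cannot choose the Brownian motion that drives the market, so she needs a strong solution. By \citet{barlow82}, a strong solution can fail to exist even for a continuous, strictly positive volatility. Approximating the control avoids both difficulties, but it changes the terminal distribution.

The closest earlier result is the Skorokhod embedding of \citet{root} and \citet{rost}; see also \citet{bch} and \citet{cot}. It removes both difficulties for an investor whose only decision is when to sell a fixed portfolio, a situation studied from the distributional point of view by \citet{carrsturm}. \citet{dgkp} combine stopping with a controlled drift. In these works the volatility before the stopping time is given. For a portfolio it is the main unknown.

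In this paper we remove both difficulties in a market with constant coefficients, with a compact convex constraint set that contains the riskless portfolio and a portfolio with positive excess return. Theorem \ref{thm:main} concerns the mean--variance efficient portfolios whose risk aversion exceeds a fixed positive level. Any terminal law obtained by mixing them, with arbitrary randomization, is reached exactly by a feedback portfolio whose wealth is a strong solution. No regularity is required of the initial or the terminal law. If a portfolio of largest variance is among these efficient portfolios, it follows that every feasible target is reached after saving cash at maturity. For one asset with positive excess return and weights in $[-\ell,L]$, where $L>0$ and $\ell\ge0$, the answer is complete:
\begin{itemize}
\item every feasible target is reached exactly by trading if and only if $\ell=0$;
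\item every feasible target is reached by trading and cash saving if and only if $\ell\le L$.
\end{itemize}
In the same settings we obtain optimal portfolios, adapted to the prices, for non-concave and law-dependent objectives. To our knowledge this was not available even for a general non-concave utility with weights in $[0,1]$.

The proof has two ingredients. The first is an estimate for penalized problems: the optimal portfolio is a Lipschitz function of a process that is a supermartingale after discounting, with constants independent of the target and of the penalty. It is related to the martingale property of risk tolerance in the unconstrained concave case \citep{coxleland}, and we index portfolios by risk aversion as \citet{ks} do. The second is a compactness theorem, which says that limits of feedback strategies satisfying this estimate are strong solutions. It uses the coupling of \citet{yw}, the local time method of \citet{legall}, and a crossing property of paths similar to that of \citet{lowther}. The spatial regularity of the volatility, which pathwise uniqueness normally requires, is replaced by its regularity along the paths.

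Section \ref{sec:formulation} sets up the problem and Section \ref{sec:results} states the results. Section \ref{sec:duality} derives the estimate from the dual of a penalized problem, and Section \ref{sec:strong} proves the compactness theorem. Section \ref{sec:short} treats short sales.

\section{Problem Formulation}\label{sec:formulation}

The horizon is $1$ and the interest rate is $0$. The prices of $d$ risky assets follow
\[
\frac{dS_t^i}{S_t^i}=\mu^i\,dt+\sum_{j=1}^d\sigma^{ij}\,dW_t^j ,
\]
where $W$ is a Brownian motion, $\mu\in\R^d$ is constant, and $\sigma=\Sigma^{1/2}$ for a constant positive definite matrix $\Sigma$. We put $\nu=\sigma^{-1}\mu$. The initial wealth $X_0>0$ has an arbitrary law $\rho_0$ and is independent of $W$. Let $\mathbb{F}=(\mathcal{F}_t)$ be the augmented filtration generated by $X_0$ and the prices, or equivalently by $X_0$ and $W$.

A portfolio $\alpha\in\R^d$ lists the proportions of wealth held in the risky assets. Its return is $m(\alpha)=\alpha^\top\mu$ and its variance is $a(\alpha)=\alpha^\top\Sigma\alpha$, so that $|m|\le\|\nu\|\sqrt a$. The log-wealth $Y=\log X$ of a self-financing strategy satisfies
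\begin{equation}\label{eq:wealth}
dY_t=\Bigl(m(\alpha_t)-\tfrac12a(\alpha_t)\Bigr)dt+\alpha_t^\top\sigma\,dW_t .
\end{equation}
Sets of laws carry the topology of weak convergence. A law $\rho$ \emph{dominates} $\rho'$ if $\int\phi\,d\rho\ge\int\phi\,d\rho'$ for all bounded, continuous, nondecreasing $\phi$. The constant $C$ may change from line to line.

\subsection{Tradable and relaxed strategies}

Let $A\subset\R^d$ be compact, and let $\Gamma(A)$ be the convex hull of $\{(m(\alpha),a(\alpha)):\alpha\in A\}$.

\begin{defn}
A \emph{tradable strategy} in $A$ is an $\mathbb{F}$-progressively measurable process $\alpha$ with values in $A$. It is a \emph{feedback} strategy if $\alpha_t$ equals a Borel function of $(t,X_t)$, $dt\otimes\PP$-almost everywhere. We write $\cT(A)$ for the set of laws of $X_1$ under tradable strategies.
\end{defn}

\begin{defn}
A \emph{relaxed strategy} in $A$ is an adapted process $Y$ on any filtered probability space such that $e^{Y_0}\sim\rho_0$ and
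\begin{equation}\label{eq:relaxed}
dY_t=\bigl(m_t-\tfrac12a_t\bigr)dt+dM_t,\qquad d\langle M\rangle_t=a_t\,dt ,
\end{equation}
where $M$ is a continuous martingale with $M_0=0$, and $(m_t,a_t)$ is progressively measurable with values in $\Gamma(A)$. We write $\cR(A)$ for the set of laws of $e^{Y_1}$.
\end{defn}

Clearly $\cT(A)\subset\cR(A)$. By the superposition principle \citep{figalli}, $\cR(A)$ is the set of terminal laws of the Fokker--Planck equation with coefficients in $\Gamma(A)$. This is the convex formulation of \citet{glln}, with the constraint on the weights kept in it. They also allow cash to be saved, which only lowers the terminal wealth. With cash saving, a target is therefore feasible when some element of $\cR(A)$ dominates it.

We record a standard fact, with an extra coordinate that will be needed later.

\begin{lem}\label{lem:compact}
Let $G\subset\R\times\R_+\times\R$ be compact and convex. Consider all solutions of \eqref{eq:relaxed} with $e^{Y_0}\sim\rho_0$ and with a progressively measurable triple $(m_t,a_t,g_t)\in G$. The laws of $(Y,\int m\,dt,\int a\,dt,\int g\,dt)$ on $C([0,1];\R^4)$ form a convex compact set. In particular, $\cR(A)$ is convex and compact.
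\end{lem}

\begin{proof}
These laws are characterized by the initial law, by the condition that the increments of the last three coordinates over $[s,t]$ lie in $(t-s)G$, and by the martingale property of $M$ and $M^2-\int a\,dt$. The moments of $M$ are uniformly bounded, so the conditions are stable under mixtures and weak limits. Tightness follows from Kolmogorov's criterion.
\end{proof}

\begin{problem}\label{prob}
Given a constraint set $K$ and a target $\bar\rho_1\in\cR(K)$, find a tradable strategy in $K$ whose terminal law equals $\bar\rho_1$ or, if cash may be saved, dominates it.
\end{problem}

\subsection{Assumptions}

The first assumption is in force throughout.

\begin{assumption}\label{ass:K}
The set $K\subset\R^d$ is compact and convex. It contains $0$ and a portfolio with $m(\alpha)>0$.
\end{assumption}

For $\gamma>0$, let $\hat\alpha(\gamma)$ be the unique maximizer of $m-\frac\gamma2a$ over $K$. We fix a number $\gamma_0>0$ and set
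\[
\bar\alpha=\hat\alpha(\gamma_0),\qquad K_0=\{\hat\alpha(\gamma):\gamma\ge\gamma_0\}\cup\{0\},\qquad c=\tfrac12\max\bigl(\|\nu\|^2,a(\bar\alpha)\bigr).
\]
Thus $K_0$ is the part of the constrained efficient frontier that runs from cash to $\bar\alpha$. The second assumption is used only where it is stated.

\begin{assumption}\label{ass:top}
We have $a(\alpha)\le a(\bar\alpha)$ for every $\alpha\in K$.
\end{assumption}

It holds for a suitable $\gamma_0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $d=1$, $\mu>0$ and $K=[-\ell,L]$ with $0\le\ell\le L$. Take $\gamma_0=\mu/(L\sigma^2)$, so that $K_0=[0,L]$.
\item[(ii)] $K$ is a closed convex cone, such as $\R^d$ or $\R^d_+$, cut off by a volatility limit $a(\alpha)\le v$. The maximizer over the cone is proportional to $1/\gamma$, and we choose $\gamma_0$ so that its variance is $v$.
\item[(iii)] $K$ is a polytope with a unique vertex of highest return, and this vertex has the largest variance. It equals $\hat\alpha(\gamma)$ for small $\gamma$, because $\mu$ is interior to its normal cone.
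\end{enumerate}

The Hamiltonian of the efficient portfolios is
\begin{equation}\label{eq:H}
\cH(p,q)=\max_{\alpha\in K_0}\Bigl\{\bigl(m(\alpha)-\tfrac12a(\alpha)\bigr)p+\tfrac12a(\alpha)q\Bigr\}\ge0 .
\end{equation}
Its maximizer can be read off from the ratio $p/\cH$.

\begin{prop}\label{prop:frontier}
There are a constant $h_0>0$ and a Lipschitz surjection $\pi:[0,1]\to K_0$, vanishing exactly at $0$, with the following property. If $\cH(p,q)>0$, the unique maximizer in \eqref{eq:H} is $\pi(z)$, where
\begin{equation}\label{eq:z}
z=\max\bigl(1,\,h_0\,p/\cH(p,q)\bigr)^{-1/2}.
\end{equation}
If moreover $z<1$, then $a(\pi(z))\,q^2\le2c\,p^2$. The gradient of $\cH$ is locally Lipschitz on $\{\cH>0\}$.
\end{prop}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Attainable Distributions}\label{sec:results}

The main result solves Problem \ref{prob} exactly for the efficient portfolios.

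\begin{thm}[Exact attainment]\label{thm:main}
Let Assumption \ref{ass:K} hold. For every $\bar\rho_1\in\cR(K_0)$ there is a tradable feedback strategy $\alpha$ in $K_0$ with $X_1\sim\bar\rho_1$. It has the form $\alpha=\pi(Z)$, where $Z$ is c\`adl\`ag with values in $[0,1]$ and $e^{-ct}Z_t$ is a supermartingale.
\end{thm}

\begin{proof}
Proposition \ref{prop:approx} below gives a sequence of strategies whose terminal laws converge to $\bar\rho_1$. By Theorem \ref{thm:strong}, a subsequence converges in law to a tradable feedback strategy of the stated form.
\end{proof}

A nonnegative supermartingale stays at zero once it gets there, so an investor who moves entirely to cash remains in cash. Also, if the weights are revised only at $N$ equally spaced dates, the log-wealth changes by at most $CN^{-1/2}$ in $L^2$, with $C$ independent of $\rho_0$ and $\bar\rho_1$; see \eqref{eq:euler}.

\begin{cor}[No short sales]\label{cor:long}
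Let $d=1$, $\mu>0$ and $K=[0,L]$ with $L>0$. Then $\cT(K)=\cR(K)$. This set is convex and compact, and each of its elements is attained by a tradable feedback strategy.
\end{cor}

\begin{proof}
For $\gamma_0=\mu/(L\sigma^2)$ we have $K_0=K$.
\end{proof}

\begin{cor}[Cash saving]\label{cor:saving}
Let Assumptions \ref{ass:K} and \ref{ass:top} hold, and let $\bar\rho_1$ be dominated by an element of $\cR(K)$. Then there are a tradable feedback strategy in $K_0$ and an $\mathcal{F}_1$-measurable withdrawal $C_1\ge0$ such that $X_1-C_1\sim\bar\rho_1$.
\end{cor}

\begin{proof}
Let $(m,a)\in\Gamma(K)$. Then $0\le a\le a(\bar\alpha)$, so by continuity of $\pi$ some $\alpha\in K_0$ has variance $a$. If $\alpha=\hat\alpha(\gamma)$, its optimality gives $m\le m(\alpha)$. If $\alpha=0$, then $m=0$. Hence $m^*(a)=\max\{m:(m,a)\in\Gamma(K)\}$ satisfies $(m^*(a),a)\in\Gamma(K_0)$.

If $Y$ is a relaxed strategy in $K$, then $Y+\int(m^*(a_t)-m_t)\,dt$ is a relaxed strategy in $K_0$ that lies above $Y$. Theorem \ref{thm:main} therefore gives a tradable feedback strategy whose terminal law dominates $\bar\rho_1$.

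There is a uniform $\mathcal{F}_1$-measurable variable $U$ such that $X_1$ is the $U$-quantile of its own law: on each atom of $X_1$, break ties by the conditional rank of the first coordinate of $W_1$. Let $C_1$ be $X_1$ minus the $U$-quantile of $\bar\rho_1$.
\end{proof}

\begin{cor}[Optimal portfolios]\label{cor:opt}
In the setting of Corollary \ref{cor:long}, the following hold.
\begin{enumerate}
\item[(i)] Every upper semicontinuous functional $J$ on $\cR(K)$ attains its maximum at the terminal law of a tradable feedback strategy.
\item[(ii)] A law $\bar\rho_1$ on $(0,\infty)$ belongs to $\cT(K)$ if and only if $\int\phi\,d\bar\rho_1\le\sup_{\rho\in\cT(K)}\int\phi\,d\rho$ for all bounded continuous $\phi$.
\end{enumerate}
Under Assumptions \ref{ass:K} and \ref{ass:top}, statement (i) holds for those $J$ that are also nondecreasing for domination. The condition in (ii), restricted to nondecreasing $\phi$, then characterizes the laws dominated by an element of $\cT(K)$.
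\end{cor}

\begin{proof}
With $\cR(K)$ in place of $\cT(K)$, the statements follow from Lemma \ref{lem:compact} and the minimax theorem applied to $(\rho,\phi)\mapsto\int\phi\,d(\rho-\bar\rho_1)$. Now apply Corollaries \ref{cor:long} and \ref{cor:saving}.
\end{proof}

The monotone objectives covered include the probability of ending at or above a goal, upper quantiles, and rank-dependent utility with a bounded continuous nondecreasing utility and a continuous distortion. For constant $X_0$, all moments are bounded on $\cR(K)$, so expected utility is covered for every upper semicontinuous nondecreasing utility of polynomial growth. In the setting of Corollary \ref{cor:long}, we may also minimize any lower semicontinuous penalty for missing an unattainable target, such as the $L^2$ and Kullback--Leibler penalties of \citet{glln}.

\section{Duality}\label{sec:duality}

We approximate the target by solving penalized problems. As in Rost's variational description of Root's embedding, we charge for time spent in the market at a rate that increases with time. Put
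\[
G=\{(gm,ga,g):(m,a)\in\Gamma(K_0),\ 0\le g\le1\}.
\]
This set is compact and convex. An \emph{extended strategy} is a solution of \eqref{eq:relaxed} with $e^{Y_0}\sim\rho_0$ and $(m_t,a_t,g_t)\in G$. Its cost is $\E\int_0^1(2+t)g_t\,dt$. The optimizers will turn out to have the following form.

\begin{defn}\label{def:regular}
A solution $Y$ of \eqref{eq:relaxed} with $e^{Y_0}\sim\rho_0$ is \emph{regular} if there is a Borel function $\zeta:[0,1]\times\R\to[0,1]$ such that the process $Z_t=\zeta(t,Y_t)$ is c\`adl\`ag, $e^{-ct}Z_t$ is a supermartingale, and $(m_t,a_t)=(m,a)(\pi(Z_t))$ almost everywhere.
\end{defn}

\subsection{The dual potential}

Fix $\phi\in C_c^\infty(\R)$, and choose $\varepsilon\in(0,1]$ with $\varepsilon^2h_0\|\phi'\|_\infty\le1$. Let $K_\varepsilon=\pi([\varepsilon,1])$, and let $\cH_\varepsilon$ be the maximum in \eqref{eq:H} taken over $K_\varepsilon$. By \eqref{eq:z},
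\begin{equation}\label{eq:Heps}
\cH(p,q)=\cH_\varepsilon(p,q)\qquad\text{whenever }|p|\le\|\phi'\|_\infty\text{ and }\cH(p,q)\ge1 .
\end{equation}
For $(t,y)\in[-1,1]\times\R$, define
\[
w(t,y)=\sup_{\alpha,\tau}\ \E\Bigl[\phi(Y_\tau)-\int_t^\tau(2+s)\,ds\Bigr],
\]
where $Y$ solves \eqref{eq:wealth} from $Y_t=y$, the control $\alpha$ takes values in $K_\varepsilon$, and $\tau$ is a stopping time in $[t,1]$. Then $w$ is bounded, $w\ge\phi$ and $w(1,\cdot)=\phi$. Translating a strategy in space shows that $w$ is $\|\phi'\|_\infty$-Lipschitz in $y$. Starting a strategy earlier lowers its cost, so $w$ is nonincreasing in $t$.

The data of this problem are smooth and bounded, and $a$ is bounded away from zero on $K_\varepsilon$. By the theory of optimal stopping of nondegenerate controlled diffusions \citep[Chapters 3 and 4]{krylov}, $w$ is continuous, has locally bounded generalized derivatives $w_t,w_y,w_{yy}$ in $(-1,1)\times\R$, and satisfies
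\begin{equation}\label{eq:obstacle}
\max\bigl\{w_t+\cH_\varepsilon(w_y,w_{yy})-(2+t),\ \phi-w\bigr\}=0\qquad\text{almost everywhere.}
\end{equation}
Let $\cO=\{(t,y)\in(-1,1)\times\R:w(t,y)>\phi(y)\}$, and write $p=w_y$ and $\psi=\cH(w_y,w_{yy})$.

\begin{lem}\label{lem:pde}
Almost everywhere, $w_t+\psi\le2+t$. In $\cO$, the functions $w$, $p$ and $\psi$ are of class $C^{1,2}$, and $\psi=2+t-w_t>2+t$. Moreover, $p$ and $\psi$ both solve
\begin{equation}\label{eq:linear}
\mathcal{L}u:=u_t+\bigl(m-\tfrac12a\bigr)(\pi(\zeta))\,u_y+\tfrac12a(\pi(\zeta))\,u_{yy}=0\quad\text{in }\cO,
\end{equation}
where $\zeta=\max(1,h_0p/\psi)^{-1/2}$.
\end{lem}

\begin{proof}
By \eqref{eq:Heps}, $\psi\le\max(1,\cH_\varepsilon(w_y,w_{yy}))$. The first claim follows from \eqref{eq:obstacle}, since $w_t\le0$ and $2+t\ge1$.

In $\cO$, the function $v=w-2t-t^2/2$ solves the autonomous equation $v_t+\cH_\varepsilon(v_y,v_{yy})=0$. Its difference quotients in $t$ and in $y$ are locally bounded and solve linear, uniformly parabolic equations with bounded measurable coefficients. By the interior H\"older estimate of \citet{krylovsafonov}, $v_t$ and $v_y$ are locally H\"older continuous. Solving the equation for $v_{yy}$ shows that $v_{yy}$ is too.

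Since $-v_t\ge2+t\ge1$, we may replace $\cH_\varepsilon$ by $\cH$ in the equation. Thus $\psi=-v_t$. The gradient of $\cH$ is locally Lipschitz on $\{\cH>0\}$, so the equations for the difference quotients have coefficients that are locally H\"older, uniformly for small steps. The interior Schauder estimates now show that $v_y$ and $v_t$ are $C^{1,2}$ and solve the linearized equation. By Proposition \ref{prop:frontier}, that equation is \eqref{eq:linear}.

Finally, $u=\psi-(2+t)=-w_t$ is nonnegative and satisfies $\mathcal{L}u=-1$. At a zero of $u$ we would have $\mathcal{L}u\ge0$. Hence $u>0$ in $\cO$.
\end{proof}

\subsection{The supermartingale estimate}

\begin{prop}\label{prop:regular}
Let $\phi\in C_c^\infty(\R)$. Every extended strategy that maximizes
\begin{equation}\label{eq:lin}
\E\Bigl[\phi(Y_1)-\int_0^1(2+t)g_t\,dt\Bigr]
\end{equation}
is regular.
\end{prop}

\begin{proof}
\emph{Step 1: verification.} For $(m,a,g)\in G$, Lemma \ref{lem:pde} and $w_t\le0$ give, almost everywhere,
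\begin{equation}\label{eq:super}
w_t+\bigl(m-\tfrac12a\bigr)w_y+\tfrac12aw_{yy}-(2+t)g\ \le\ w_t+g(\psi-2-t)\ \le\ 0 .
\end{equation}
The left side stays nonpositive when $w$ is mollified with a symmetric kernel. We apply It\^o's formula and remove the mollification. For every extended strategy and every $\delta\in[0,1)$, this shows that
\[
N_t^\delta=w(t-\delta,Y_t)-\int_0^t(2+s-\delta)g_s\,ds
\]
is a supermartingale. So \eqref{eq:lin} is at most $\E w(0,Y_0)$.

The strategies in the definition of $w$ are extended strategies, with $g_t=\one_{\{t<\tau\}}$. Partitioning $\R$ into short intervals and choosing a nearly optimal strategy on each, we see that the supremum of \eqref{eq:lin} equals $\E w(0,Y_0)$. From now on we consider a maximizer, with filtration $(\cG_t)$. Then $N^0$ is a martingale.

\emph{Step 2: the feedback.} Let $\tau=\inf\{t\ge0:(t,Y_t)\notin\cO\}\le1$. Before $\tau$ the classical It\^o formula applies, so both inequalities in \eqref{eq:super} are equalities along the strategy. Since $\psi>2+t$, this forces $g_t=1$. Uniqueness of the maximizer in \eqref{eq:H} then gives $(m_t,a_t)=(m,a)(\pi(\zeta(t,Y_t)))$.

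We claim that $Y$ is constant after $\tau$. For $\delta\in(0,1)$, let $\theta=\inf\{t\ge\tau+\delta:Y_t=Y_\tau\}\wedge1$. On $\{\theta<1\}$, the monotonicity of $w$ in time gives $w(\theta-\delta,Y_\theta)=w(\theta,Y_\theta)=\phi(Y_\theta)$. Since $N^0$ is a martingale, $N^\delta$ is a supermartingale and $w\ge\phi$, on this event
\[
\E\Bigl[\phi(Y_1)-\int_\theta^1(2+s)g_s\,ds\,\Big|\,\cG_\theta\Bigr]=\phi(Y_\theta)\ge\E\Bigl[\phi(Y_1)-\int_\theta^1(2+s-\delta)g_s\,ds\,\Big|\,\cG_\theta\Bigr].
\]
Hence $g=0$ and $Y$ is constant on $[\theta,1]$, simultaneously for all rational $\delta$.

On $G$ we have $|m-a/2|\le C\sqrt a$. Under an equivalent measure, $Y-Y_0$ is therefore a martingale, and thus a time-changed Brownian motion. If $Y$ were not constant on $[\tau,1]$, it would return to $Y_\tau$ at some time strictly after $\tau$ and move again afterwards. This has just been excluded, which proves the claim.

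Set $\zeta=0$ outside $\cO$. Since $(t,Y_\tau)\notin\cO$ for $t\ge\tau$, the process $Z_t=\zeta(t,Y_t)$ vanishes from $\tau$ on, and the coefficients are those of $\pi(Z_t)$ almost everywhere on $[0,1]$.

\emph{Step 3: the estimate.} Before $\tau$, equation \eqref{eq:linear} gives $dp=p_y\,dM$ and $d\psi=\psi_y\,dM$ along the strategy. On $\{Z<1\}$ we have $p>0$ and $Z=(\psi/(h_0p))^{1/2}$. There, the drift of $Z$ is
\[
Z\,a_t\Bigl[\frac12\Bigl(\frac{p_y}p\Bigr)^2-\frac18\Bigl(\frac{p_y}p+\frac{\psi_y}\psi\Bigr)^2\Bigr]\le\frac12Z\,a_t\Bigl(\frac{w_{yy}}{w_y}\Bigr)^2\le cZ,
\]
by Proposition \ref{prop:frontier}. The function $k\mapsto\max(1,k)^{-1/2}$ is constant for $k\le1$, and its derivative jumps down at $k=1$. The It\^o--Tanaka formula for $k=h_0p/\psi$ therefore adds only a nonincreasing term.

So $e^{-ct}Z_t$ is a supermartingale when stopped at the exit time $\tau'$ of $(t,Y_t)$ from any open set with compact closure in $\cO$. Since it is nonnegative, $e^{-ct}Z_t\one_{\{t<\tau'\}}$ is a supermartingale too. Letting these sets increase to $\cO$, we conclude by monotone convergence that $e^{-ct}Z_t$ is a supermartingale on $[0,1]$. It is right-continuous, hence c\`adl\`ag.
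\end{proof}

\subsection{The penalized problem}

\begin{prop}\label{prop:approx}
For every $\bar\rho_1\in\cR(K_0)$ there are regular strategies $Y^n$ such that the law of $e^{Y_1^n}$ converges to $\bar\rho_1$.
\end{prop}

\begin{proof}
Let $\bar\eta$ be the image of $\bar\rho_1$ under the logarithm, and let $(\phi_i)\subset C_c^\infty(\R)$ be a sequence that separates probability measures. By Lemma \ref{lem:compact}, some extended strategy $Y^n$ minimizes
\[
\E\int_0^1(2+t)g_t\,dt+n\sum_{i=1}^n\Bigl(\E\phi_i(Y_1)-\int\phi_i\,d\bar\eta\Bigr)^2 .
\]
A relaxed strategy that attains $\bar\rho_1$, taken with $g\equiv1$, gives the value $5/2$. The errors $e_i^n=\E\phi_i(Y_1^n)-\int\phi_i\,d\bar\eta$ therefore satisfy $(e_i^n)^2\le5/(2n)$ for $i\le n$. By tightness, the law of $Y_1^n$ converges to $\bar\eta$.

The laws of extended strategies form a convex set. Differentiating along segments shows that $Y^n$ maximizes \eqref{eq:lin} for $\phi=-2n\sum_{i\le n}e_i^n\phi_i$. Proposition \ref{prop:regular} applies.
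\end{proof}

\section{Strong Solutions}\label{sec:strong}

We have no uniform control of the spatial regularity of these feedback functions. The supermartingale estimate takes its place.

\subsection{A local time lemma}

\begin{lem}\label{lem:local}
Let $D$ be a continuous martingale on $[0,1]$ with $D_0=0$ and with local time $\Lambda$ at zero. Let $\Delta$ be a c\`adl\`ag semimartingale with values in $[0,1]$. If
\[
d\langle D\rangle_t\le C\Delta_t^2\,dt\qquad\text{and}\qquad\int_0^1\Delta_t\,d\Lambda_t=0,
\]
then $D\equiv0$.
\end{lem}

\begin{proof}
By stopping both processes, we may assume that $\Delta$ is the sum of a square-integrable martingale and a process of integrable variation. Fix $\epsilon\in(0,1)$, put $s_0=0$, and define
\[
t_i=\inf\{t\ge s_i:\Delta_t\ge\epsilon\}\wedge1,\qquad s_{i+1}=\inf\{t\ge t_i:D_t=\Delta_t=0\}\wedge1 .
\]
The number $N$ of indices with $s_i<1$ is finite, because $\Delta$ is c\`adl\`ag. The sum $\sum_i(\Delta_{t_i}-\Delta_{s_i})$ is at least $\epsilon(N-1)-1$. It is the integral of a predictable indicator against $\Delta$, so its expectation is bounded independently of $\epsilon$. Hence $\E N\le C/\epsilon$.

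The measure $d\Lambda$ is carried by $\{D=\Delta=0\}$, so $\Lambda$ is constant on each $[t_i,s_{i+1}]$. We also have $D_{s_i}=0$ for $i<N$, and $\Delta<\epsilon$ on $[s_i,t_i)$. Tanaka's formula and the Cauchy--Schwarz inequality give
\[
\E|D_1|=\E\Lambda_1=\E\sum_{i<N}|D_{t_i}|\le(\E N)^{1/2}\Bigl(\E\sum_i\int_{s_i}^{t_i}d\langle D\rangle\Bigr)^{1/2}\le C\sqrt\epsilon .
\]
Let $\epsilon\to0$.
\end{proof}

\subsection{Compactness}

\begin{thm}[Compactness]\label{thm:strong}
Every sequence of regular strategies has a subsequence that converges in law to the log-wealth of a tradable feedback strategy $\pi(Z)$, where $Z$ is c\`adl\`ag with values in $[0,1]$ and $e^{-ct}Z_t$ is a supermartingale.
\end{thm}

\begin{proof}
Let $(Y^n,Z^n)$ be the sequence. After adding an independent Brownian motion to its probability space, we can find a $d$-dimensional Brownian motion $W^n$ with which $Y^n$ solves \eqref{eq:wealth} for $\alpha=\pi(Z^n)$.

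\emph{Step 1: a weak limit.} Suppose that $Z$ takes values in $[0,1]$ and $e^{-ct}Z_t$ is a supermartingale. Then $V_t=1+ct-Z_t$ is a bounded nonnegative submartingale, so
\[
\E(V_t-V_s)^2\le\E V_t^2-\E V_s^2,\qquad s\le t.
\]
Summing over the cells of a grid gives $\int_0^1\E(Z_t-Z_{\lfloor Nt\rfloor/N})^2\,dt\le C/N$. Let $Y$ and $Y^{[N]}$ solve \eqref{eq:wealth}, from the same initial value, with weights $\pi(Z_t)$ and $\pi(Z_{\lfloor Nt\rfloor/N})$. Since $\pi$ is Lipschitz,
\begin{equation}\label{eq:euler}
\E\sup_{t\le1}\bigl|Y_t-Y_t^{[N]}\bigr|^2\le C/N .
\end{equation}

Let $o_j^n$ be the largest number of disjoint intervals $[s,t]$ with $|Z_t^n-Z_s^n|>1/j$. Each such increment crosses an interval $[k/(2j),(k+1)/(2j)]$. As $Z_t^n-ct$ is a bounded supermartingale, the upcrossing inequality gives $\sup_n\E o_j^n<\infty$ for each $j$.

Let $\mathbb{D}=\mathbb{Q}\cap[0,1)$. The laws $\PP^n$ of
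\[
\bigl(W^n,\ Y^n,\ (Z_q^n)_{q\in\mathbb{D}},\ (o_j^n)_{j\ge1}\bigr)
\quad\text{on}\quad
C([0,1];\R^{d+1})\times[0,1]^{\mathbb{D}}\times\mathbb{N}^{\mathbb{N}}
\]
are tight. We pass to a subsequence with limit $\PP$, and denote the coordinates by $(W,Y,z,o)$.

Let $\cG_t$ be generated by $W$, $Y$ and $z$ up to time $t$. Testing against bounded continuous functions shows that, under $\PP$, the process $W$ is a $(\cG_t)$-Brownian motion and $(e^{-cq}z_q)_{q\in\mathbb{D}}$ is a supermartingale. Let $Z_t$ be the right limit of $z$ at $t<1$, and put $Z_1=0$. Then $Z$ is c\`adl\`ag, and $e^{-ct}Z_t$ is a supermartingale in the usual augmentation.

The process $Y^{[N]}$ built from the values $z_{k/N}$ is a continuous function of the coordinates, so \eqref{eq:euler} passes to the limit. The submartingale estimate also gives $\int_0^1\E(Z_t-z_{\lfloor Nt\rfloor/N})^2\,dt\le C/N$ under $\PP$. Letting $N\to\infty$, we find that $Y$ solves \eqref{eq:wealth} with $\alpha=\pi(Z)$.

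\emph{Step 2: crossings.} Call two points $(W,Y,z,o)$ and $(W',Y',z',o')$ \emph{compatible} if, for each $j$, there are at most $o_j+o_j'$ disjoint intervals $[q,r]$ with endpoints in $\mathbb{D}$ such that
\[
(Y_q-Y_q')(Y_r-Y_r')<0\qquad\text{and}\qquad|z_q-z_q'|>2/j .
\]
Compatible pairs form a closed set, because a violation involves finitely many strict inequalities.

Two independent samples from $\PP^n$ are almost surely compatible. Indeed, their log-wealths meet in each such interval. At the meeting time their processes $Z^n$ agree, because both are given by the same function of time and log-wealth. One of the two has therefore moved by more than $1/j$ within the interval.

By the portmanteau theorem, compatible pairs have full measure under $\PP\otimes\PP$. Being closed, this set contains $\operatorname{supp}\PP\times\operatorname{supp}\PP$. It thus has full measure under \emph{every} coupling of $\PP$ with itself.

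Take a compatible pair, and suppose that $Z_t\ne Z_t'$. For some $j$ we have $|z_q-z_q'|>2/j$ at all rational $q$ slightly larger than $t$. Hence $D=Y-Y'$ is nonnegative throughout, or nonpositive throughout, some interval $[t,t+\delta]$.

In the two couplings used below, $D-D_0$ is a continuous martingale under an equivalent measure. Its local times $\Lambda_t^x$ are then jointly continuous. On an interval where $D$ does not change sign, $\Lambda^x$ is constant for all $x$ on one side of zero, and hence for $x=0$. The intervals of constancy of $\Lambda^0$ form a $d\Lambda^0$-null set, so
\begin{equation}\label{eq:cross}
\int_0^1|Z_t-Z_t'|\,d\Lambda_t^0=0 .
\end{equation}

\emph{Step 3: the limit is adapted to the prices.} Take two copies of the limit that share $(Y_0,W)$ and are conditionally independent given $(Y_0,W)$. If $F'$ is bounded and $\cG_t'$-measurable, then
\begin{equation}\label{eq:immersion}
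\E[F'\mid\cG_1]=\E[F'\mid Y_0,W]=\E[F'\mid Y_0,(W_s)_{s\le t}],
\end{equation}
because the increments of $W$ after $t$ are independent of $\cG_t'$. The last expression is $\cG_t$-measurable, so $\cG_1$ and $\cG_t'$ are conditionally independent given $\cG_t$. The same holds with the copies exchanged. The martingales and supermartingales of each copy therefore remain so in the joint filtration. In particular, $W$ is a Brownian motion there and $\Delta=|Z-Z'|$ is a semimartingale.

With $\alpha=\pi(Z)$ and $\alpha'=\pi(Z')$, we have $D_0=0$ and
\[
dD_t=(\alpha_t-\alpha_t')^\top\sigma\Bigl[dW_t+\bigl(\nu-\tfrac12\sigma(\alpha_t+\alpha_t')\bigr)dt\Bigr].
\]
By Girsanov's theorem, $D$ is a martingale under an equivalent measure, and $d\langle D\rangle\le C\Delta^2\,dt$. By \eqref{eq:cross} and Lemma \ref{lem:local}, $Y=Y'$.

Conditionally independent copies can coincide only if $Y$ is a measurable function of $(Y_0,W)$. By \eqref{eq:immersion}, $Y$ is then adapted to the augmented filtration of $(Y_0,W)$.

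\emph{Step 4: the limit is a feedback strategy.} Now take two independent copies. Removing the drift of each by Girsanov's theorem, we see that \eqref{eq:cross} holds again. By the occupation time formula,
\[
I_\delta:=\frac1{2\delta}\int_0^1\one_{\{|D_t|\le\delta\}}|Z_t-Z_t'|\,d\langle D\rangle_t=\frac1{2\delta}\int_{-\delta}^\delta\int_0^1|Z_t-Z_t'|\,d\Lambda_t^x\,dx .
\]
As $x\to0$, the measure $d\Lambda^x$ converges weakly to the atomless measure $d\Lambda^0$, and $|Z-Z'|$ has only countably many discontinuities. Hence $I_\delta\to0$ almost surely. Tanaka's formula gives $\sup_x\E(\Lambda_1^x)^2<\infty$, so also $\E I_\delta\to0$.

Let $\eta_t$ be the law of $Y_t$, and let $\zeta(t,y)\in[0,1]$ be a jointly Borel version of $\E[Z_t\mid Y_t=y]$. Write $\zeta_\delta(t,y)$ for the $\eta_t$-average of $\zeta(t,\cdot)$ over $[y-\delta,y+\delta]$. We have $d\langle D\rangle_t\ge a(\alpha_t)\,dt$. Conditioning on the first copy and using Jensen's inequality,
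\[
\E I_\delta\ge\E\int_0^1a(\alpha_t)\,\frac{\eta_t([Y_t-\delta,Y_t+\delta])}{2\delta}\,\bigl|Z_t-\zeta_\delta(t,Y_t)\bigr|\,dt .
\]
By the differentiation theorem for measures on $\R$, for $\eta_t$-almost every $y$ the ratio has a limit in $(0,\infty]$ and $\zeta_\delta(t,y)\to\zeta(t,y)$. Fatou's lemma gives $a(\alpha_t)\,|Z_t-\zeta(t,Y_t)|=0$ almost everywhere.

Since $a(\pi(z))>0$ for $z>0$, this means that $Z_t^2=Z_t\,\zeta(t,Y_t)$. Taking expectations, $\E Z_t^2=\E\,\zeta(t,Y_t)^2$, and so $Z_t=\zeta(t,Y_t)$ almost everywhere.

Thus $\pi(Z)$ is a feedback strategy. By Step 3 and right-continuity, $Z$ is adapted to the augmented filtration of $(Y_0,W)$, and $e^{-ct}Z_t$ is a supermartingale in that filtration. The same functional of $(Y_0,W)$ defines a tradable strategy in the given market.
\end{proof}

\section{Short Sales}\label{sec:short}

We now show that, for one asset, the restrictions in Corollaries \ref{cor:long} and \ref{cor:saving} cannot be weakened. The target is chosen so that it forces the wealth to solve a variant of Tanaka's equation considered by \citet{barlow88}.

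\begin{thm}\label{thm:short}
Let $d=1$, $\mu>0$ and $K=[-\ell,L]$ with $L>0$ and $\ell\ge0$, and let $X_0$ be constant.
\begin{enumerate}
\item[(i)] $\cT(K)=\cR(K)$ if and only if $\ell=0$.
\item[(ii)] Every element of $\cR(K)$ is dominated by an element of $\cT(K)$ if and only if $\ell\le L$.
\end{enumerate}
\end{thm}

\begin{proof}
Sufficiency is contained in Corollaries \ref{cor:long} and \ref{cor:saving}. For necessity, let $\ell>0$. Put
\[
\xi_t=Y_t-Y_0+\tfrac12\sigma^2L\ell\,t,\qquad\kappa=\mu+\tfrac12\sigma^2(\ell-L),\qquad B_t=\kappa t+\sigma W_t .
\]
Let $P(\alpha)=(L-\alpha)(\alpha+\ell)$, which is nonnegative on $K$. Equation \eqref{eq:wealth} becomes
\[
d\xi_t=\alpha_t\,dB_t+\tfrac12\sigma^2P(\alpha_t)\,dt .
\]
Define $\alpha^*(x)=L$ for $x>0$ and $\alpha^*(x)=-\ell$ for $x\le0$. The equation
\begin{equation}\label{eq:tanaka}
d\xi_t=\alpha^*(\xi_t)\,dB_t,\qquad\xi_0=0,
\end{equation}
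has a weak solution, by a time change and Girsanov's theorem. Let $\rho^*\in\cR(K)$ be the corresponding law of terminal wealth.

No solution of \eqref{eq:tanaka} is adapted to $W$. To see this, pass to the equivalent measure under which $B/\sigma$ is a Brownian motion. By Tanaka's formula and \citet{hs}, the process $\xi/(\sigma|\alpha^*(\xi)|)$ is a skew Brownian motion with parameter in $(0,1)$. Its sign at time $1$ is nondegenerate and independent of its absolute value process $V$. On the other hand, $B=\sigma\int\one_{\{V>0\}}\,dV$ is a function of $V$.

It remains to show that a tradable strategy that attains $\rho^*$ must solve \eqref{eq:tanaka}, and that for $\ell>L$ the same is true if it dominates $\rho^*$. We use functions of $(t,\xi_t)$ whose drift has a fixed sign and vanishes for the solution of \eqref{eq:tanaka}. If the terminal law is $\rho^*$, taking expectations shows that such a drift vanishes almost everywhere. All these functions and their derivatives have at most exponential growth, so the stochastic integrals are martingales.

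\emph{The case $\ell\ne L$.} Put
\[
r=1+\frac{2\mu}{\sigma^2(\ell-L)},\qquad\beta=\tfrac12r\sigma^2L\ell,\qquad u(x)=\int_0^xe^{rs}\,ds .
\]
We have $\kappa=\frac12r\sigma^2(\ell-L)$ and $\alpha^2=(L-\ell)\alpha+L\ell-P(\alpha)$. The drift of $u(\xi_t-\beta t)$ is therefore
\[
\tfrac12\sigma^2(1-r)\,P(\alpha_t)\,e^{r(\xi_t-\beta t)} .
\]
So a strategy that attains $\rho^*$ has $\alpha_t\in\{L,-\ell\}$ almost everywhere. If $\ell>L$, then $r>1$ and $\rho^*$ maximizes $\E u(\xi_1-\beta)$. Since $u$ is strictly increasing, a tradable law that dominates $\rho^*$ must then equal it.

Choose $\lambda>\beta r$, noting that $\beta r\ge0$. Let $U$ solve, on each half-line,
\[
\tfrac12\sigma^2(\alpha^*)^2U''+\kappa\alpha^*U'=\lambda U,\qquad U(0)=\beta,\quad U'(0)=\lambda,
\]
and put $Q=U''-rU'$. For $\alpha\in\{L,-\ell\}$,
\[
\tfrac12\sigma^2\alpha^2U''+\kappa\alpha U'=\tfrac12\sigma^2\alpha^2Q+\beta U' .
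\]
It follows that $Q(0\pm)=0$, so that $U\in C^2$, and that $Q'(0\pm)$ has the sign of $\lambda(\lambda-\beta r)>0$. On each half-line $Q$ is a combination of two real exponentials, so it has no other zero. Thus $Q(x)$ has the sign of $x$.

When $\alpha_t\in\{L,-\ell\}$, the drift of $e^{-\lambda t}U(\xi_t)$ is
\[
\tfrac12\sigma^2e^{-\lambda t}\bigl(\alpha_t^2-\alpha^*(\xi_t)^2\bigr)Q(\xi_t),
\]
which is either zero or of the sign of $\ell-L$. Hence $\alpha_t=\alpha^*(\xi_t)$ almost everywhere on $\{\xi_t\ne0\}$. The volatility is bounded away from zero, so $\xi$ spends no time at zero, and \eqref{eq:tanaka} holds.

\emph{The case $\ell=L$.} Choose $\lambda>\frac12\sigma^2L^2+\mu L$. The roots of $\frac12\sigma^2L^2r^2+\mu Lr=\lambda$ satisfy $r_+>1$ and $r_-<0$. The function
\[
U(x)=-r_-e^{r_+|x|}+r_+e^{r_-|x|}
\]
is $C^2$ and satisfies $U''>|U'|$, and $U'(x)$ has the sign of $x$. The drift of $e^{-\lambda t}U(\xi_t)$ is
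\[
e^{-\lambda t}\Bigl[\mu\bigl(\alpha_tU'-L|U'|\bigr)-\tfrac12\sigma^2(L^2-\alpha_t^2)(U''-U')\Bigr]\le0 .
\]
It vanishes only if $|\alpha_t|=L$ and, when $\xi_t\ne0$, $\alpha_t=\alpha^*(\xi_t)$. Again \eqref{eq:tanaka} holds.
\end{proof}

\section{Conclusion}

The convex formulation of portfolio choice with a target distribution allows both mixing of portfolios and randomness that the prices do not supply. With constant coefficients, neither enlarges the attainable set for a long-only investor in one asset with positive excess return. With several assets and under Assumptions \ref{ass:K} and \ref{ass:top}, neither enlarges it once cash can be saved. Cash saving is essential here: for $0<\ell\le L$, Theorem \ref{thm:short} gives a feasible target that can be reached by trading with a final withdrawal, but not without one.

We have not treated random or wealth-dependent coefficients, or a prescribed running cost, and we do not claim that the strategy is unique. For several assets we do not know to what extent Assumption \ref{ass:top} can be weakened.

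\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:frontier}]
For the Euclidean norm $\sqrt{a(\cdot)}$, the point $\hat\alpha(\gamma)$ is the projection of $\Sigma^{-1}\mu/\gamma$ onto $K$. The projection is a contraction that fixes $0$. So $\hat\alpha$ is a Lipschitz function of $1/\gamma$, and
\begin{equation}\label{eq:abound}
\gamma^2a(\hat\alpha(\gamma))\le\|\nu\|^2 .
\end{equation}
Adding the optimality inequalities for two values of $\gamma$ shows that $a(\hat\alpha(\gamma))$ is nonincreasing. Hence $\bar\alpha$ has the largest variance in $K_0$.

For $\gamma\in\R$, let $H(\gamma)=\max_{K_0}(m-\frac\gamma2a)$. The unique maximizer is $\hat\alpha(\gamma)$ for $\gamma\ge\gamma_0$ and $\bar\alpha$ for $\gamma\le\gamma_0$. Put $h_0=H(\gamma_0)$. It is positive, as one sees by taking a small multiple of a portfolio with positive return.

For $\gamma\ge\gamma_0$, comparison with $\gamma_0\bar\alpha/\gamma\in K$ gives
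\[
\frac{\gamma_0h_0}\gamma\le H(\gamma)\le\|\nu\|\sqrt{a(\hat\alpha(\gamma))} .
\]
By the envelope theorem,
\[
\frac{dH}{d(1/\gamma)}=\frac12\gamma^2a(\hat\alpha(\gamma))\ge\frac{\gamma_0^2h_0^2}{2\|\nu\|^2} .
\]
Thus $H$ maps $[\gamma_0,\infty)$ bijectively onto $(0,h_0]$, and $1/\gamma$ is a Lipschitz function of $H(\gamma)$. Define $\pi(0)=0$, and $\pi(z)=\hat\alpha(\gamma)$ when $H(\gamma)=h_0z^2$ with $z\in(0,1]$. This map is Lipschitz, is onto $K_0$, and vanishes only at $0$.

Let $\cH(p,q)>0$, and suppose first that $p>0$. With $\gamma=1-q/p$ we have $\cH(p,q)=pH(\gamma)$, which gives the unique maximizer and formula \eqref{eq:z}. If $z<1$, then $\gamma>\gamma_0>0$, and \eqref{eq:abound} yields
\[
a(\pi(z))\,(q/p)^2=a(\hat\alpha(\gamma))(1-\gamma)^2\le a(\hat\alpha(\gamma))\max(1,\gamma^2)\le2c .
\]

Now suppose that $p\le0$. For $\alpha\in K_0$, put $s=a(\alpha)/a(\bar\alpha)\in[0,1]$. The portfolio $\sqrt s\,\bar\alpha\in K$ has the same variance as $\alpha$. Since $\alpha$ is efficient, $m(\alpha)\ge\sqrt s\,m(\bar\alpha)\ge s\,m(\bar\alpha)$. The expression in \eqref{eq:H} at $\alpha$ is therefore at most $s$ times its value at $\bar\alpha$. The maximum is positive, so a maximizer has $s=1$. It then maximizes $m-\frac{\gamma_0}2a$, and so equals $\bar\alpha=\pi(1)$, in agreement with \eqref{eq:z}.

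Finally, $\cH$ is a support function. Its gradient on $\{\cH>0\}$ is $(m-a/2,\,a/2)$ evaluated at $\pi(z)$, and this is locally Lipschitz by \eqref{eq:z}.
\end{proof}

\end{document}
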